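# Optimal shallow Steiner trees on the random complete graph beat the greedy tree by one unit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum weight Steiner tree of depth at most $D$ on the complete graph with $N$ vertices, independent exponential weights of mean one, and a fraction $\alpha>0$ of terminals. Cavity computations by Bayati et al. suggested that the optimum improves on the greedy tree by an additive constant. We prove that for $2\le D\le\log_2\log N-\omega(1)$ the improvement tends to exactly $1$, whatever $D$ and $\alpha$ are. This determines the mean optimal cost up to an additive $o(1)$. A single evaluation of cavity fields recovers the whole gain. For fixed $D$ we also prove a central limit theorem for the optimal cost.

---

A Steiner tree joins a root to a prescribed set of terminals, possibly through other vertices, called Steiner nodes. Finding the lightest such tree of depth at most $D$ is NP-hard already for $D=2$. On the complete graph with random weights, however, one does well by growing the tree greedily, one layer at a time. This raises the question of how much any better method can gain.

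Bayati, Borgs, Braunstein, Chayes, Ramezanpour and Zecchina [1] derived cavity equations for this problem and solved them numerically. For $D=2,3$ they found a cost of order $N^{1/(2^D-1)}$ plus a negative constant, which they read as an improvement over the greedy algorithm. Their fitted constants range from $-0.83$ to $-1.46$ and vary with both $D$ and $\alpha$.

Here we prove that the constant exists, and that for exponential weights it equals $-1-5\alpha/6$ at every depth in the range above. The part $-5\alpha/6$ is already present in the cost of the greedy tree. The remaining unit is the true gain from optimization, and no algorithm gains more.

The value $1$ has a simple origin. The greedy rule chooses the last internal layer by connection cost alone. It ignores the fact that some candidates serve the leaves better than others. Using this information gains half the density of the connection costs times the variance of a candidate's usefulness. At the optimal layer size, this density times this variance equals $2$. Most of the work is to show that collective rearrangements gain nothing further.

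The closest earlier result is due to Angel, Flaxman and Wilson [2]. In the same range of depths they showed that the greedy tree is optimal up to a factor $1+o(1)$, and they computed the leading term. Since the cost diverges, this leaves open even whether the additive gain is bounded. Our rigidity lemma refines their union bound over layers. Finite size corrections [3], Gaussian fluctuations [4] and optimality of the cavity algorithm when it converges [5] are known for spanning trees without a depth constraint, a problem solvable in polynomial time.

***The model.*** The weights $c_{uv}$ are independent exponentials of mean one. We fix a root $o$ and a set $\mathcal K$ of $K$ other vertices, the terminals. Let $W$ be the least weight of a tree that contains $\mathcal K\cup\{o\}$ and has depth at most $D$ from $o$. Throughout, $N\to\infty$ and

$$K/N\to\alpha\in(0,1],\qquad D=D(N)\ge2,\qquad \log_2\log N-D\to\infty. \tag{1}$$

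Set

$$L=\Big[2^{-D}N\,(2K/N)^{2^{D-1}}\Big]^{1/(2^D-1)},\qquad F=2(1-2^{-D})L .$$

By (1), $L\to\infty$. The quantity $F$ is the leading term found in [2].

Define layer sizes $\ell_i$ and thresholds $t_i$, for $0\le i\le D-1$, by

$$\ell_{D-1}=K/L,\qquad t_{D-1}=L^2/K,\qquad t_{i-1}=Nt_i^2/2,\qquad \ell_{i-1}=\ell_i/(Nt_i).$$

Solving the recursion gives

$$r_i:=Nt_i=2\Big(\frac{NL^2}{2K}\Big)^{2^{D-1-i}},\qquad t_i\ell_i=2^{i+1-D}L,\qquad \ell_0=1,\qquad F=2L-t_0 .$$

We abbreviate $\ell=\ell_{D-1}\asymp N/L$ and $k=\ell_{D-2}\asymp N/L^3$. Always $\ell\ge\ell_1\gtrsim L^2$. If $D=2$ then $k=1$, and if $D\ge3$ then $k\ge\ell_1\gtrsim L^4$.

Write $c(v,S)=\min_{u\in S}c_{uv}$. The *greedy tree* of [1,2] has layer $0$ equal to $\{o\}$. For $1\le i<D$, its layer $i$ consists of the $\lceil\ell_i\rceil$ unused vertices that are cheapest to join to layer $i-1$. Each remaining terminal is joined to layer $D-1$ by its lightest edge. Let $W^{\rm g}$ be the weight of this tree.

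**Theorem 1.** *Under (1), $W^{\rm g}-W\to1$ in probability, and*

$$\mathbb E W=F-1-\tfrac56\alpha+o(1),\qquad \mathbb E W^{\rm g}=F-\tfrac56\alpha+o(1).$$

*With probability tending to one, the optimal tree has $(1-\alpha+o(1))K/L$ Steiner nodes, and the $O(N^2)$-time algorithm below finds a tree of weight $W+o(1)$.*

**Theorem 2.** *Assume (1) with $D$ fixed. Then $\operatorname{Var}W\sim(2^{2-D}L)^{3/2}/(3\sqrt N)$, and $(W-\mathbb EW)/\sqrt{\operatorname{Var}W}$ converges in law to a standard Gaussian.*

In the proofs, $C$, $\kappa>0$ and all implied constants depend only on $\alpha$, except in the proof of Theorem 2, where they may also depend on $D$. We use the notation

$$\lambda=\log^2L,\qquad \eta=L^{-1/5},\qquad b=\lambda/\ell,\qquad y_j(S)=\min\{b,c(j,S)\}.$$

For a fixed set $S$ and $j\notin S$, the mean of $y_j(S)$ is $\mu(|S|)$, where $\mu(s)=\int_0^be^{-sx}dx$.

***Cavity fields.*** Suppose that layer $D-2$ is a set $A$ of size $a$, and that the earlier layers form a set $U$. Let $V'$ be the set of remaining vertices, and put $p_v=c(v,A)$. Choosing $S\subset V'$ as layer $D-1$ makes the last two layers cost

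$$H(S)=\sum_{v\in S}p_v+\sum_{j\in(\mathcal K\cap V')\setminus S}c(j,S).$$

Put $\tilde\ell=(KNa)^{1/3}$, $\tilde L=K/\tilde\ell$ and $\tilde t=\tilde L/\tilde\ell$, so that $Na\tilde t=\tilde\ell$. For $a=k$ these equal $\ell$, $L$ and $t_{D-1}$. Define

$$B=\{v\in V':p_v\le\tilde t\,\},\qquad J=(\mathcal K\cap V')\setminus B,\qquad \Phi=\sum_{v\in V'}(\tilde t-p_v)_+ .$$

With all other vertices frozen in the configuration $B$, a terminal $j\in J$ sends to $v\in V'\setminus\{j\}$ the field

$$g_{jv}=\big(y_j(B\setminus\{v\})-c_{jv}\big)_+ .$$

This is what $j$ saves if $v$ is available. We set

$$g_v=\sum_{j\in J\setminus\{v\}}g_{jv},\qquad \hat S=\{v\in V':p_v<g_v\}.$$

The algorithm builds the greedy tree down to layer $D-2$, uses $\hat S$ as layer $D-1$, and attaches the remaining terminals. If $\hat S$ is empty, it returns the greedy tree. This is one update in the spirit of [1], and also a parallel form of the add and drop moves used in facility location [6].

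Call $S\subset V'$ *close* if $|S\triangle B|\le\ell L^{-1/6}$.

**Proposition.** *Fix disjoint sets $U,A$ with $|U|\le k$ and $a=(1+O(\eta))k$. With probability $1-O(e^{-\lambda k})$, the set $\hat S$ is close, $|B\cap\mathcal K|=(\alpha+o(1))\ell$, and both $H(\hat S)$ and $\min_{S\text{ close}}H(S)$ equal*

$$2\tilde L-\alpha-\Phi-1+o(1). \tag{2}$$

*The error bounds are deterministic and uniform in $U,A$. The event does not depend on the edges touching $U$.*

***A tail bound.*** We use one form of Bernstein's inequality throughout. If the $Y_i$ are independent and $\sum_i\mathbb E[Y_i^2e^{|Y_i|/\beta}]\le\nu$, then with probability at least $1-2e^{-x}$,

$$\Big|\sum_i(Y_i-\mathbb EY_i)\Big|\le C\big(\sqrt{\nu x}+\beta x\big). \tag{3}$$

This follows from $\log\mathbb Ee^{\theta Y}\le\theta\,\mathbb EY+\frac12\theta^2\,\mathbb E[Y^2e^{|Y|/\beta}]$, valid for $|\theta|\le1/\beta$.

The same proof covers two dependent cases. If the $Y_i$ are negatively associated, then $\mathbb E\prod e^{\theta Y_i}\le\prod\mathbb Ee^{\theta Y_i}$ [7]. If they are functions of independent variables, each of which enters at most two of the $Y_i$, then Finner's inequality [8] gives $\mathbb E\prod e^{\theta Y_i}\le\prod(\mathbb Ee^{2\theta Y_i})^{1/2}$.

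In union bounds we use

$$\log\binom Ns\le(s+u)\log(eN/u)\qquad(0<u\le N). \tag{4}$$

***The last two layers.*** We prove the Proposition. In this section we write $\ell,L,t$ for $\tilde\ell,\tilde L,\tilde t$, which changes them by factors $1+o(1)$. Each estimate holds with probability $1-O(e^{-\lambda k})$. Unless stated otherwise, (3) is applied with $x=\lambda k$.

*Step 1: the cost of $B$.* The $p_v$ are independent exponentials of rate $a$, and $at=\ell/N=O(1/L)$. By (3),

$$n:=|B|=\ell\,(1+O(\lambda/L)),\qquad |B\cap\mathcal K|=(\alpha+o(1))\ell .$$

Hence $|J|=K-(\alpha+o(1))\ell$. We condition on such a set $B$, which leaves the weights inside $V'$ unaffected. For $q=1,2,3$, inequality (3) with $\beta=b^q$ and $\nu=eNb^{2q}$ gives

$$\sum_{j\in J}y_j(B)^q=|J|\,q!\,n^{-q}\big(1+O(\lambda^4L^{-3/2})\big). \tag{5}$$

Let $\bar H$ be $H$ with $c(j,S)$ replaced by $y_j(S)$. We have $\sum_{v\in B}p_v=tn-\Phi$ and $tn+K/n=2L+O(\lambda^2/L)$. Therefore

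$$\bar H(B)=2L-\alpha-\Phi+o(1). \tag{6}$$

*Step 2: the gain from individual moves.* Put $d_v=|p_v-t|$. Put $z_v=g_v-t$ for $v\notin B$, and $z_v=t-g_v$ for $v\in B$. Almost surely, $\hat S\triangle B=\{v:z_v>d_v\}$. We claim that for $\gamma\in\{0,L^{-1/4}\}$,

$$G_\gamma:=\sum_{v\in V'}\big(z_v-(1-\gamma)d_v\big)_+=1+o(1), \tag{7}$$

and that

$$|\hat S\setminus B|\sim|B\setminus\hat S|\sim\ell/\sqrt{\pi L}. \tag{8}$$

We treat $v\in B$ and $v\notin B$ separately. In the second case we also condition on the edges between $J$ and $B$, subject to (5).

In either case, $g_v$ is a sum of independent terms $(y-c)_+\in[0,b]$, where $c$ is a standard exponential independent of $y$. Given $y$, such a term has mean $\frac12y^2(1+O(b))$ and second moment $\frac13y^3(1+O(b))$. Use (5) for $v\notin B$, and the law of $y_j(B\setminus\{v\})$ for $v\in B$. This gives

$$\mathbb Eg_v=t\,(1+O(\lambda/L)),\qquad \operatorname{Var}g_v\sim\sigma^2:=\frac{2K}{\ell^3}=\frac2{Na}=\frac{2t^2}L .$$

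Thus $\mathbb Ez_v=o(\sigma)$, and $b/\sigma=O(\lambda/\sqrt L)\to0$. By Lindeberg's theorem, $z_v/\sigma$ tends to a standard Gaussian, uniformly in $v$ and in the conditioning. The exponential moment bound behind (3) gives $\mathbb Ee^{2|z_v|/\sigma}\le C$. Hence

$$\mathbb E(z_v)_+\sim\sigma/\sqrt{2\pi},\qquad \mathbb E(z_v)_+^2\sim\sigma^2/2 .$$

Given $B$, the $d_v$ are independent of each other and of the $z_v$.

- For $v\notin B$, the variable $d_v$ is exponential of rate $f_v:=a$, and $a\sigma\to0$.
- For $v\in B$, it has density $(1+o(1))f_v$ on $[0,t]$, where $f_v:=1/t$, and $\sigma/t\to0$.

On each of the two classes, $\sum f_v\sim Na$. Let $X_v$ be the summand in (7). Integrating over $d_v$ gives

$$\mathbb EX_v\sim\frac{f_v\sigma^2}4,\qquad \mathbb P(z_v>d_v)\sim\frac{f_v\sigma}{\sqrt{2\pi}},\qquad \mathbb E[X_v^2e^{X_v/\sigma}]\le Cf_v\sigma^3 .$$

Each class therefore contributes $\frac12+o(1)$ to the mean in (7), and the means in (8) are as stated.

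It remains to prove concentration. For $v\notin B$, each unconditioned edge enters only the fields at its two ends, so (3) applies.

For $v\in B$, the vectors $(g_{jv})_{v\in B}$ are independent for different $j$. Each is nonnegative and has at most one nonzero entry. Such a vector is negatively associated, because two increasing functions of disjoint coordinates, normalized to vanish at zero, are nonnegative and have zero product. Negative association is preserved under independent unions, and under taking decreasing functions of disjoint groups of variables [7]. So (3) applies to the $X_v$, and also to the indicators of $\{z_v>d_v\}$.

For (7) take $\beta=\sigma$ and $\nu=C\sigma$, and note that $\sigma\lambda k=O(\lambda L^{-3/2})$. For (8) take $\beta=1$ and $\nu=C\ell/\sqrt L$, and note that $\lambda k=o(\ell/\sqrt L)$. Both claims follow.

*Step 3: interactions between moves.* For a close set $S$, write

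$$P=S\setminus B,\qquad Q=B\setminus S,\qquad m=|P|+|Q|,\qquad \delta=m/\ell .$$

We claim that, simultaneously for all close $S$,

$$H(S)=\bar H(B)+\sum_{v\in S\triangle B}(d_v-z_v)+\Gamma(S)+O\big(\lambda^3\sqrt L\,\delta^{3/2}\big)+o(1), \tag{9}$$

where $0\le\Gamma(S)\le CL(|P|-|Q|)^2/\ell^2$.

We condition only on $B$, fix $S$, and apply (3) with $x=\lambda(m+2k)$. By (4) with $u=k$, the failure probabilities sum over $S$ to $O(e^{-\lambda k})$. For close sets, both $bm$ and $bx$ are $o(1)$.

First, $H(S)-\bar H(S)$ is a sum of independent variables $(c(j,S)-b)_+$. Each is positive with probability at most $e^{-\lambda/2}$, and is then exponential of rate $|S|\sim\ell$. The sum has mean $O(Le^{-\lambda/2})$. By (3) with $\beta=b$ and $\nu=CNe^{-\lambda/2}/\ell^2$, it is $o(1)$.

Next, for $j\in J\setminus P$ define

$$\rho_j=y_j(S)-y_j(B)+\sum_{v\in P}g_{jv}-\sum_{v\in Q}g_{jv}.$$

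Let $e(P)$ count the edges inside $P$ of weight below $b$. Since $\sum_{v\in Q}g_{jv}\le b$ for every $j$, separating the terminals in $P\cup Q$ from the others gives

$$\bar H(S)-\bar H(B)=\sum_{v\in S\triangle B}(d_v-z_v)+\sum_{j\in J\setminus P}\rho_j+O\big(bm+b\,e(P)\big).$$

By (3), $e(P)\le C(m^2b+x)$, so the last term is $o(1)$.

The $\rho_j$ are independent, because $\rho_j$ uses only the edges from $j$ to $B\cup P$. Let $\chi_j$ count the edges from $j$ to $P\cup Q$ of weight below $b$. The definition of $g_{jv}$ gives $\rho_j=0$ when $\chi_j\le1$, and $|\rho_j|\le2b\chi_j$ always. Since $\mathbb P(\chi_j=s)\le(mb)^s/s!$, we obtain

$$\mathbb E\big[\rho_j^2e^{|\rho_j|/b}\big]\le Cb^2(mb)^2 .$$

By (3), the sum of the $\rho_j$ differs from its mean by at most

$$C\big(mb^2\sqrt{Nx}+bx\big)=O\big(\lambda^3\sqrt L\,\delta^{3/2}\big)+o(1).$$

Finally, with $h=|P|-|Q|$,

$$\begin{aligned}\mathbb E\rho_j={}&\big[\mu(n+h)-\mu(n)-h\big(\mu(n+1)-\mu(n)\big)\big]\\&-|Q|\,\big[\mu(n-1)-2\mu(n)+\mu(n+1)\big].\end{aligned}$$

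We have $0\le\mu''(s)\le2/s^3$. As $h$ is an integer, the first bracket lies between $0$ and $Ch^2/\ell^3$. Its sum over $j$ defines $\Gamma(S)$. The second term sums to $O(Nm/\ell^3)=O(\delta L/\ell)=o(1)$. This proves (9).

*Step 4: minimization.* For $S=\hat S$, estimate (8) gives $\delta=O(L^{-1/2})$ and $\Gamma(\hat S)=o(1)$. The sum in (9) equals $-G_0$. Hence $H(\hat S)=\bar H(B)-1+o(1)$.

For the lower bound, we show that large changes are expensive. Without conditioning on $B$, the number of $v$ with $d_v\le m/(40Na)$ is binomial with mean at most $m/20$. It reaches $m/2$ with probability at most $e^{-m/2}$. Summing over $m>\ell L^{-2/5}$, we find that every $S$ with $\delta>L^{-2/5}$ satisfies

$$\sum_{v\in S\triangle B}d_v\ge\frac{m^2}{80Na}=\frac{L\delta^2}{80}.$$

For these sets, the error $O(\lambda^3\sqrt L\delta^{3/2})$ in (9) is at most $\gamma\sum_{v\in S\triangle B}d_v$, where $\gamma=L^{-1/4}$. For $\delta\le L^{-2/5}$ the error is $o(1)$. Since $\Gamma\ge0$, every close $S$ satisfies

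$$H(S)\ge\bar H(B)+\sum_{v\in S\triangle B}\big((1-\gamma)d_v-z_v\big)-o(1)\ge\bar H(B)-G_\gamma-o(1).$$

Together with (6) and (7), this proves the Proposition. ∎

We also record the behavior of $\Phi$. Its mean is

$$\mathbb E\Phi=|V'|\int_0^{\tilde t}(1-e^{-ax})\,dx=\tfrac12\tilde L-\tfrac16\alpha+o(1). \tag{10}$$

Inequality (3) applies to $\Phi$ with $\beta=\tilde t=O(1/(kL))$ and $\nu=Na\tilde t^{\,3}=O(1/k)$. For $D\ge3$ take $x=kL^{-1/6}$. Then, with probability $1-O(e^{-kL^{-1/6}})$, the value (2) equals

$$\tfrac32\tilde L-1-\tfrac56\alpha+o(1). \tag{11}$$

***Rigidity of the optimal tree.*** The upper layers of the optimal tree depend on all the weights, so (11) does not apply to them directly. There are $\exp(\Theta(k\log L))$ possible sets $A$, too many for a union bound. The next lemma reduces their number.

Let $S_i$ be the set of vertices at depth $i$ in the optimal tree, and let $w_i$ be the total weight of their parent edges. Put

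$$B(S,u)=\{v\notin S:c(v,S)\le u\},\qquad \Phi(S,u)=\sum_{v\notin S}\big(u-c(v,S)\big)_+ .$$

For $1\le i<D$ let $B_i=B(S_{i-1},t_i)$ and $\Delta_i=\sum_{v\in S_i\triangle B_i}|c(v,S_{i-1})-t_i|$. Then

$$w_i\ge\sum_{v\in S_i}c(v,S_{i-1})=t_i|S_i|-\Phi(S_{i-1},t_i)+\Delta_i . \tag{12}$$

**Lemma.** *With probability $1-O(L^{-2})$, either $W>F+\sqrt L$ or all of the following hold.*

1. *$|S_{D-1}|=(1+O(\eta))\ell$, $|S_{D-2}|=(1+O(\eta))k$, and $\sum_i\Delta_i=O(\lambda^2\sqrt L)$.*
2. *$|S_i\triangle B_i|=O(\eta\ell_i)$ for $i\in\{D-2,D-1\}$, $i\ge1$.*
3. *If $D\ge3$, then $\sum_{i\le D-3}|S_i|\le24\ell_{D-3}$ and $\sum_{i\le D-2}w_i\ge t_{D-2}|S_{D-2}|-t_0-o(1)$.*

*Proof.* We first establish three estimates, each uniform in $S$ and each valid with probability $1-O(L^{-2})$.

(a) *For $1\le i<D$ and every $S$, with $\epsilon_i=r_i^{-1/3}$,*

$$\Phi(S,t_i)\le(1+\epsilon_i)\,t_{i-1}|S|+\epsilon_iL .$$

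Let $s=|S|$. The density of $c(v,S)$ is at most $s$, so the mean is at most $Nst_i^2/2=t_{i-1}s$. Apply (3) with $\beta=t_i$, $\nu=Nst_i^3$ and $x=C(s+\ell_{i-1})\log r_i$. The deviation is

$$O\Big(t_{i-1}(s+\ell_{i-1})\sqrt{(\log r_i)/r_i}\Big),$$

which suffices because $t_{i-1}\ell_{i-1}\le L$. We have $N/\ell_{i-1}=2^{D-i-1}r_i^2/L\le r_i^3$. So by (4), for large $C$, the failure probabilities sum over $S$ to $O(1/r_i)$. They then sum over $i$ to $O(L^{-2})$.

(b) *For $i$ as in item 2, $|S|\le12\ell_{i-1}$ and $u\le2t_i$, we have $|B(S,u)|=Nu|S|+O(\eta\ell_i)$.*

The count is binomial with mean $Nu|S|(1+O(1/L))$. By monotonicity it suffices to take $u$ on a grid of spacing $\eta t_i$. Each failure has probability at most $2e^{-\kappa\eta^2\ell_i}$. There are $e^{O(\ell_{i-1}\log L)}$ choices of $S$ and $u$, and $\ell_i\gtrsim L^2\ell_{i-1}$.

(c) *For $|S|\le3\ell$, we have $\sum_{j\in\mathcal K\setminus S}y_j(S)\ge K\mu(|S|)-\lambda^2\sqrt L$.*

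The mean is at least $K\mu(|S|)-1$. Apply (3) with $\beta=b$, $\nu=eNb^2$ and $x=C\ell\log L$.

Now assume (a)–(c) and $W\le F+\sqrt L$. Put $M_i=t_i|S_i|$. By (12) and (a),

$$M_i+\Delta_i\le w_i+(1+\epsilon_i)M_{i-1}+\epsilon_iL .$$

Here $M_0+W\le2L+\sqrt L$ and $\sum_{i\le j}\epsilon_i\le2\epsilon_j=o(1)$. Hence $M_i\le3L$ for all $i<D$, and so $\sum_{i\le j}|S_i|\le6L/t_j$. Summing the recursion gives

$$\sum_{i\le j}w_i\ge M_j-t_0+\sum_{i\le j}\Delta_i-O(\epsilon_jL). \tag{13}$$

Since $\epsilon_{D-2}=O(L^{-4/3})$, item 3 follows.

Only $O(k)$ terminals lie above layer $D-1$, and $bk=o(1)$. So (c) bounds $w_D$ from below. Write $|S_{D-1}|=\xi\ell$ and add (13) with $j=D-1$. We obtain

$$L\Big(\xi+\frac{1-e^{-\lambda\xi}}{\xi}-2\Big)+\sum_i\Delta_i\le O(\lambda^2\sqrt L).$$

The fraction, read as $\lambda$ at $\xi=0$, decreases in $\xi$. This excludes $\xi\le1/3$. For larger $\xi$ the bracket is $(\xi-1)^2/\xi-o(1/L)$. Thus $\xi=1+O(\eta)$ and $\sum_i\Delta_i=O(\lambda^2\sqrt L)$.

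For $i$ as in item 2, estimate (b) shows that only $O(\eta\ell_i)$ vertices have $|c(v,S_{i-1})-t_i|\le\eta t_i$. The set $S_i\triangle B_i$ has at most $\Delta_i/(\eta t_i)=o(\eta\ell_i)$ other members. This proves item 2.

Finally, (b) and item 2 give $Nt_{D-1}|S_{D-2}|=(1+O(\eta))\ell$, which completes item 1. ∎

***Average case analysis.*** We prove Theorem 1. By passing to subsequences, we may assume that $D=2$ throughout or that $D\ge3$ throughout.

*The greedy tree.* Put $n_i=\lceil\ell_i\rceil$ and $N_i=N-n_0-\dots-n_{i-1}$. Each greedy step examines fresh edges. As in [2], layer $i<D$ therefore has weight

$$\frac1{n_{i-1}}\sum_{j=0}^{n_i-1}\frac{n_i-j}{N_i-j}\,Z_j ,$$

where the $Z_j$ are independent standard exponentials. Its mean is $2^{i-D}L\,\big(1+\ell_i/(3N)+O(L^{-2})\big)$. These means sum to $L-t_0+\alpha/6+o(1)$, and the standard deviations sum to $O(L/\sqrt{\ell_1})$.

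The number of terminals in these layers is hypergeometric, with mean $(\alpha+o(1))\ell$ and variance $O(\ell)$. Each other terminal pays an independent exponential of rate $n_{D-1}$. So the last layer has mean $L-\alpha+o(1)$ and variance $o(1)$.

Altogether $\mathbb EW^{\rm g}=F-\frac56\alpha+o(1)$. The variance of $W^{\rm g}$ is $o(1)$ for $D\ge3$ and $O(1)$ for $D=2$. In particular, $W\le F+\sqrt L$ with probability tending to one.

*Depth $D\ge3$.* The greedy layers down to $D-2$ cost $L/2-t_0+o(1)$ in probability, and they examine only edges touching $U$. By (11), the algorithm's tree has weight $F-1-\frac56\alpha+o(1)$ in probability.

For the lower bound, consider all triples $(U,A',A)$ such that

- $A'\subset U$ and $|U|\le24\ell_{D-3}$;
- $A\cap U=\emptyset$ and $\big||A|-k\big|\le C\eta k$;
- $|A\triangle B(A',t_{D-2})|\le C\eta k$.

There are $e^{O(\ell_{D-3}\log L)}$ pairs $(U,A')$. Fix one and reveal the edges touching $U$. This determines the allowed sets $A$, of which there are $e^{O(\eta k\log L)}$. For each of them, the Proposition and (11) fail with conditional probability $O(e^{-kL^{-1/6}})$.

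Since $\eta\log L=o(L^{-1/6})$ and $\ell_{D-3}=O(kL^{-4})$, the union bound now succeeds. With probability $1-O(L^{-2})$, the Proposition and (11) hold for all triples at once.

Suppose $W\le F+\sqrt L$. By the Lemma, $(S_0\cup\dots\cup S_{D-3},\,S_{D-3},\,S_{D-2})$ is one of the triples. Also $\tilde t=(1+O(\eta))t_{D-1}$, so item 2 and estimate (b) show that $S_{D-1}$ is close. Write $|S_{D-2}|=uk$, so that $\tilde L=Lu^{-1/3}$. Item 3 and (11) give

$$W\ge L\Big(\frac u2+\frac32u^{-1/3}\Big)-t_0-1-\tfrac56\alpha-o(1)\ge F-1-\tfrac56\alpha-o(1). \tag{14}$$

The final bound is trivial when $W>F+\sqrt L$, so it holds with probability $1-O(L^{-2})$. It matches the weight of the algorithm's tree. Hence $W^{\rm g}-W\to1$ in probability.

*Depth $D=2$.* Here $A=\{o\}$, $U=\emptyset$ and $\tilde L=L$. By (3) and (10), $\Phi\ge t_0-\sqrt L$ with probability $1-O(L^{-2})$. On that event, $W>F+\sqrt L$ implies $W>2L-\Phi$. The Lemma and the Proposition therefore give, with probability $1-O(L^{-2})$,

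$$W\ge2L-\alpha-\Phi-1-o(1). \tag{15}$$

By the Proposition, the algorithm's tree attains this value up to $o(1)$.

The first greedy layer differs from $B$ in $O_{\mathbb P}(\sqrt\ell)$ vertices, whose largest $d_v$ is $O_{\mathbb P}(\sqrt\ell/N)$. By the identity in (12), this layer costs $L-\Phi+o(1)$ in probability. Thus $W^{\rm g}=2L-\alpha-\Phi+o(1)$ in probability, and again $W^{\rm g}-W\to1$.

*The mean.* The final lower bounds in (14) and (15) are at most $2L$ and fail with probability $O(L^{-2})$. Taking expectations, and using (10) when $D=2$, gives $\mathbb EW\ge F-1-\frac56\alpha-o(1)$. Fatou's lemma applied to $W^{\rm g}-W\ge0$ gives the reverse inequality.

*Steiner nodes.* Every vertex at depth $D$ in the optimal tree is a terminal, and only $O(k)=o(\ell)$ vertices lie above depth $D-1$. The set $S_{D-1}$ has size $(1+o(1))\ell$ and is close, so it contains $(\alpha+o(1))\ell$ terminals. This gives the stated count. ∎

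***Fluctuations.*** We prove Theorem 2. Now $D$ is fixed, so $L$ grows as a power of $N$ and $t_1\asymp\sqrt{L/N}$. Write $c_v=c_{ov}$ and $\Phi_1=\sum_v(t_1-c_v)_+$. This is a sum of independent variables, with

$$\operatorname{Var}\Phi_1\sim\frac{Nt_1^3}3=\frac{(2^{2-D}L)^{3/2}}{3\sqrt N}\asymp t_1L .$$

Its terms are at most $t_1=o(\sqrt{t_1L})$, so it is asymptotically Gaussian. It suffices to show that $\operatorname{Var}(W+\Phi_1)=o(t_1L)$.

We use a weighted Poincaré inequality. For a Lipschitz function $f$ of one variable with $f(1)=0$, integration by parts and Cauchy–Schwarz give the Hardy inequalities

$$\int_0^1f^2\le4\int_0^1x^2f'^2,\qquad \int_1^\infty f^2e^{-x}\le4\int_1^\infty f'^2e^{-x}.$$

By the Efron–Stein inequality, every Lipschitz function of independent standard exponentials therefore satisfies

$$\operatorname{Var}f\le C\sum_e\mathbb E\big[c_e^2(\partial_ef)^2\big]. \tag{16}$$

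Almost surely, $\partial_eW$ is the indicator that $e$ belongs to the optimal tree. Let $\mathcal R$ be generated by the edges at the root, and put $\Psi=\mathbb E[W\mid\mathcal R]$. Then

$$\operatorname{Var}(W+\Phi_1)=\mathbb E\operatorname{Var}(W\mid\mathcal R)+\operatorname{Var}(\Psi+\Phi_1).$$

*Edges away from the root.* Let $\zeta=\max_v\min_u(c_{ou}+c_{uv})$, where $u,v$ are distinct non-root vertices. The bound $\mathbb P(\zeta>x)\le N\big((1+x)e^{-x}\big)^{N-2}$ gives $\mathbb E\zeta^2=O((\log N)/N)=o(t_1^2)$.

The parent edge of a vertex at depth at least two can be replaced by a two-edge path from the root without increasing any distance to the root. So in the optimal tree every such edge weighs at most $\zeta$. By (16),

$$\mathbb E\operatorname{Var}(W\mid\mathcal R)\le C\,\mathbb E[\zeta W]=o(t_1L).$$

*Edges at the root.* Let $\pi_v=\partial\Psi/\partial c_v=\mathbb P(v\in S_1\mid\mathcal R)$. By (16),

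$$\operatorname{Var}(\Psi+\Phi_1)\le C\,\mathbb E\sum_vc_v^2\big(\pi_v-\mathbf 1_{c_v\le t_1}\big)^2 . \tag{17}$$

Let $\Psi^*$ be the analogue of $\Psi$ when all vertices are terminals. The greedy bound gives $\mathbb E(\Psi^*)^2=O(L^2)$. We claim that

$$\pi_v\sum_{u\in\mathcal K:\,c_u\le c_v}c_u\le\Psi^* . \tag{18}$$

Making $v$ a terminal can only increase $\pi_v$, since an optimal tree containing $v$ stays optimal. So we may assume $v\in\mathcal K$. The function $\Psi$ is concave, and symmetric in the root edges of the terminals. Hence $\pi_u\ge\pi_v$ for terminals $u$ with $c_u\le c_v$. As $\sum_u\pi_uc_u\le\Psi\le\Psi^*$, the claim follows.

Outside an event of probability smaller than any power of $N$, all $c_v$ are at most $\log^2N$. By Chernoff bounds on dyadic intervals, we may also assume that whenever $c_v>t_1$, the sum in (18) is at least $\kappa N\min(c_v,1)^2\ge\kappa Nt_1c_v$. The exceptional event contributes negligibly to (17). Off it, every $v$ satisfies

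$$c_v\,\big|\pi_v-\mathbf 1_{c_v\le t_1}\big|\le Ct_1(1+\Psi^*/L).$$

Put $Y=\sum_{v\in S_1\triangle B_1}c_v$, so that $\sum_vc_v|\pi_v-\mathbf 1_{c_v\le t_1}|=\mathbb E[Y\mid\mathcal R]$. By Cauchy–Schwarz, (17) is at most $Ct_1(\mathbb EY^2)^{1/2}+o(t_1L)$.

Only $O_{\mathbb P}(\eta\ell_1)$ vertices have $|c_v-t_1|\le\eta t_1$. Hence $Y\le O_{\mathbb P}(\eta L)+(1+1/\eta)\Delta_1$, and the Lemma gives $Y/L\to0$ in probability. Moreover $Y/L\le(W^{\rm g}+t_1|B_1|)/L$, and the right side converges in mean square. Therefore $\mathbb EY^2=o(L^2)$, which completes the proof. ∎

We close by comparing with the numerical results of [1] in Table I. Those fits use $N\le8000$, where $L\le20$ for $D=2$ and $L<4$ for $D=3$, and [1] does not specify the weight law. The comparison is therefore only indicative. For exponential weights, the constant term does not depend on $D$, and the Steiner node exponent at $D=3$ is $6/7$.

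We have not proved that the full iteration of [1] converges. What Theorem 1 shows is that, under (1), no tree it returns can improve on the single update above by more than $o(1)$, with probability tending to one.

| Quantity | $D$ | $\alpha$ | Fit in [1] | Theorem 1 |
|---|---|---|---|---|
| Mean cost | 2 | 1 | $1.47N^{0.35}-1.46$ | $1.5N^{1/3}-11/6$ |
| Mean cost | 3 | 1 | $1.75N^{0.15}-0.95$ | $1.932N^{1/7}-11/6$ |
| Mean cost | 2 | 1/2 | $0.92N^{0.31}-1.07$ | $0.945N^{1/3}-17/12$ |
| Mean cost | 3 | 1/2 | $1.21N^{0.15}-0.83$ | $1.300N^{1/7}-17/12$ |
| Steiner nodes | 2 | 1/2 | $0.35N^{0.67}-3.62$ | $0.397N^{2/3}$ |
| Steiner nodes | 3 | 1/2 | $0.14N^{0.90}$ | $0.336N^{6/7}$ |

*Table I. Fitted and proved asymptotics for $K=\alpha N+O(1)$. Prefactors are rounded.*
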